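# Thread Pools Determine the Proof Width of Parameterized Program Schemes modulo Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A commutativity-based reduction of a parameterized program can have an Ashcroft invariant even when the program itself has none. We determine how far this effect reaches for a *scheme*: a finite control skeleton with finite-state synchronization, a static semi-commutativity relation, and uninterpreted data. The *pool number* of a scheme is the least $k\ge 1$ such that every trace can be reordered to have at most $k$ threads in progress at any time. We prove that it is exactly the least width of Ashcroft invariants that suffices, after reduction and with unrestricted assertions, for all correct programs over the scheme. The upper bound is attained by one explicit instrumentation. The lower bound holds for every instrumentation that does not use data to discard behaviours and needs only finitely many ghost values per trace. This includes sleep sets, ghost counters and control histories. We then show that the pool number is computable, and that deciding whether it is finite is EXPSPACE-complete. Hence it is decidable whether commutativity makes such proofs complete for a scheme, and an optimal reduction can be constructed whenever it does.

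## 1 Introduction

An *Ashcroft invariant of width $k$* relates the shared state of a parameterized program to the local states of any $k$ of its threads. Without ghost variables, these invariants form a strict hierarchy in $k$, and the hierarchy as a whole is incomplete [15]. Ghost variables that copy the data of all threads restore completeness, but they are hard to discover and to reason about automatically.

Farzan, Klumpp and Podelski [11] showed that commutativity can take over the work of ghost variables. They encode a reduction of a parameterized program as another parameterized program, using sleep sets. In their examples, this lowers the required width from an arbitrarily large number to two, or yields an invariant where none existed. Later work decides whether a proposed reduction is sound [8] and extends the available reductions [12].

These results leave open what reductions can achieve. When the search for an invariant fails, the cause may be the width, the choice of reduction, or a lack of commutativity. We therefore ask:

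> *Given the control structure of a parameterized program and its commutativity relation, what width of invariant is needed under the best possible reduction, and is any width enough?*

We answer this in the worst case over the data that the program manipulates. The fixed information is a *scheme* $S$. It consists of a thread template, a finite shared control state, and a semi-commutativity relation that does not depend on the state. A *program over $S$* supplies data, statements that respect this relation, and a safety property of the shared state.

A proof consists of an *admissible instrumentation* and an Ashcroft invariant for it. An admissible instrumentation may combine any reduction with any ghost state that takes finitely many values per trace, provided it does not use data to discard behaviours (Definition 3.3). Assertions are arbitrary predicates, as usual in relative completeness results.

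A thread is *open* at a point of a trace if it takes steps both before and after that point. The *pool number* $\kappa(S)$ is the least $k\geq1$ such that every trace can be reordered to have at most $k$ open threads throughout. It is $\infty$ if there is no such $k$.

**Theorem 1.1 (Exact Width).** *For every scheme $S$ and $k\ge1$, the following are equivalent.*

1. *$\kappa(S)\le k$.*
2. *For every correct program over $S$, the $k$-pool instrumentation (Definition 4.1) is admissible and has a safe Ashcroft invariant of width $k$.*
3. *Every correct program over $S$ has some admissible instrumentation with a safe Ashcroft invariant of width $k$.*

*If $\kappa(S)=\infty$, there is a single correct program over $S$, in linear integer arithmetic, for which no admissible instrumentation has a safe Ashcroft invariant of any width.*

Condition 3 quantifies over all data domains, reductions, ghost annotations and invariants. It is nevertheless decidable.

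**Theorem 1.2 (Computability).** *The value $\kappa(S)\in\{1,2,\dots,\infty\}$ is computable from the scheme $S$. Deciding $\kappa(S)<\infty$ is EXPSPACE-complete. Deciding $\kappa(S)\le k$, with $k$ in unary, is in EXPSPACE.*

Our contributions are the following.

- We show that the sleep instrumentation of [11] can fail at every width and for every pairwise preference order, on a scheme where width one suffices (Section 2).
- We prove that pool reductions are complete and optimal. The lower bound uses Ramsey theory to handle ghost state that depends on data (Section 4).
- We show that short cycles of a particular kind, called *jams*, are the only obstruction to a small pool. This decides finiteness (Section 5).
- We show that optimal reorderings can be guessed by a finite automaton. This yields the exact value (Section 6).

## 2 Motivating Example

Consider the template $\ell_0\xrightarrow{a}\ell_1\xrightarrow{b}\ell_2$ with shared integers `x` and `y`, a local integer `v`, and the atomic statements

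```
a:  havoc v; assume v >= 0; x := x + v
b:  x := x - v; y := v
```

Initially $x=0$, and the goal is to prove $x\ge0$. All pairs of statements of different threads commute, except $b$ with $b$. The natural invariant says that $x$ is the sum of the values $v_i$ of all threads at $\ell_1$, which involves unboundedly many threads.

The instrumentation of [11] gives each thread an ID and a sleep flag, and sleeping threads cannot move. After a step of thread $i$, another thread $j$ is asleep exactly when two conditions hold: it was asleep or is preferred to $i$, and its enabled statements commute with the step. Between two threads at the same location, every pairwise preference order prefers the smaller ID.

**Proposition 2.1.** *With this commutativity relation and any pairwise preference order, the sleep-instrumented program has no safe Ashcroft invariant of any width.*

*Proof.* Suppose one of width $k$ exists. Take $n=k+1$ threads with increasing IDs. The instrumentation permits the trace
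$$(a{:}1)\cdots(a{:}n)\,(b{:}n)\cdots(b{:}1),$$
because $a{:}i$ puts no thread $j>i$ to sleep, and each $b$ wakes all threads at $\ell_1$. The flags do not depend on data.

Take the locations and flags in the middle of this trace, and set all $v_i=1$ and $x=n-1$. On the shared variables and any $k$ threads, this configuration agrees with a reachable one, in which the remaining thread chose $0$. It therefore satisfies the invariant. The rest of the trace leads from it to $x=-1$, a contradiction. ∎

A different reduction succeeds. Each $a$ can be postponed until just before the $b$ of its thread, so at most one thread needs to be open. Record that thread in a set $R$ of size at most one, and let only the member of $R$ and threads that have not yet started (flag $\mathit{new}$) move. The resulting program has the invariant
$$\forall i.\ \ x\ge0\ \wedge\ (\mathit{new}_i\to pc_i=\ell_0)\ \wedge\ (i\in R\wedge pc_i=\ell_1\to x\ge v_i).$$
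By Theorem 1.1, width one suffices for *every* correct program with this template and commutativity relation.

Now withdraw the fact that $a$ commutes with $a$. The trace in the proof above then cannot be reordered at all, so the pool number is infinite. By Theorem 1.1, no width is complete for this scheme, whichever reduction is chosen and even if ghost counters are added.

## 3 Parameterized Schemes and Their Proofs

**Schemes and traces.** A *scheme* $S=(Q,q_0,\mathit{Loc},\ell_0,\Sigma,I)$ has finite sets $Q$ of shared control states, $\mathit{Loc}$ of locations, and $\Sigma$ of edges. We write $\sigma=|\Sigma|$. Each edge $a$ has a source location, a target location, and a partial function $\delta_a$ on $Q$. The set $Q$ can model locks, bounded semaphores and Boolean variables.

Initially the control state is $q_0$ and all threads are at $\ell_0$. The step $a{:}i$ requires that thread $i$ be at the source of $a$ and that $\delta_a$ be defined on the current control state. It moves the thread to the target and applies $\delta_a$. A *trace* is a finite sequence of steps that can be taken in this way from the initial control configuration.

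The *semi-commutativity relation* $I\subseteq\Sigma^2$ need not be symmetric. It must respect control: if $\tau(a{:}i)(b{:}j)$ is a trace, $i\ne j$ and $(a,b)\in I$, then $\tau(b{:}j)(a{:}i)$ is a trace ending in the same control configuration. We write $\tau\sqsubseteq\tau'$, and say that $\tau'$ *covers* $\tau$, if $\tau'$ arises from $\tau$ by such swaps of adjacent steps.

The *events* of a trace are its positions $1,\dots,N$. Let $a_e$ be the edge of event $e$. Write $e\to f$ if $e<f$ and either both events belong to one thread or $(a_e,a_f)\notin I$. A *linearization* is an ordering of the events that respects $\to$. The following fact is standard.

**Lemma 3.1.** *The traces covering $\tau$ are exactly those given by its linearizations.*

*Proof.* No permitted swap reverses a pair $e\to f$. Conversely, sort $\tau$ into a given linearization by swapping adjacent events that are in the wrong order. Each pair is swapped at most once. It is then in its original order and unrelated by $\to$, so the swap is permitted. ∎

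A *cut* splits a trace into a prefix and a suffix. A thread is *open* at the cut if it has events in both.

**Definition 3.2 (Pool Number).** The *load* of a trace is the largest number of threads open at one cut. Set
$$\kappa(\tau)=\min\{\mathrm{load}(\tau')\mid\tau\sqsubseteq\tau'\},\qquad \kappa(S)=\max\bigl(1,\ \sup_\tau\kappa(\tau)\bigr).$$

Appending one event raises the load by at most one, since only the thread of that event becomes open at additional cuts.

**Programs.** A *program* $P$ over $S$ consists of:

- arbitrary sets $G$ and $V$ of shared and local values;
- nonempty sets $G_0\subseteq G$ and $V_0\subseteq V$ of initial values;
- for each edge, a binary relation on $G\times V$, its statement;
- a set $\mathit{Bad}\subseteq Q\times G$.

A configuration of the instance $P(n)$ has a shared state $(q,g)$ and local states $(pc_i,v_i)$ for $1\le i\le n$. Initial values are chosen independently from $G_0$ and $V_0$. The step $a{:}i$ updates control as above and applies its statement to $(g,v_i)$. An *execution* starts in an initial configuration. The program is *correct* if no instance reaches $\mathit{Bad}$.

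We require $I$ to be sound for $P$. That is, for $i\neq j$ and $(a,b)\in I$, if $(a{:}i)(b{:}j)$ leads from a reachable configuration $c$ to $c'$, then so does $(b{:}j)(a{:}i)$.

A *rearrangement* of an execution is an execution with a covering trace, the same first and last configurations, and the same sequence of local states for each thread. By soundness of $I$, an execution with trace $\tau$ has a rearrangement along every $\tau'\sqsupseteq\tau$.

Assertions attached to locations, as in [11], cost at most one unit of pool number. Add a bad control state with no outgoing steps, and at each location an edge into that state which assumes the negated assertion and commutes with nothing. Each new trace is an old trace followed by at most one event.

**Instrumentations.** An *instrumentation* extends the configurations $c$ of each $P(n)$ by ghost valuations $h$, with one shared component and one component per thread. It specifies initial pairs $(c,h)$ and labelled steps between pairs. These must project to initial configurations and steps of $P(n)$. Steps may be blocked, and a step may update all ghost components. We require neither computability nor uniformity in $n$.

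**Definition 3.3 (Admissibility).** An instrumentation is *admissible* if the following hold for all $n$.

- **(A1)** For every trace $\tau$ there is a finite set $F$ of ghost valuations such that every execution of $P(n)$ with trace $\tau$ has a rearrangement that lifts to an instrumented execution with all ghost valuations in $F$.
- **(A2)** Suppose an instrumented execution passes through $(c,h)$ and continues with the steps $\pi$. If $c^*$ has the same control state and locations as $c$, and $\pi$ leads from $c^*$ to $c'$ in $P(n)$, then some $(c',h')$ is reachable from $(c^*,h)$.

Condition (A1) says that the instrumentation encodes a reduction, with finitely many ghost values per trace. Condition (A2) says that it does not discard behaviours on the basis of data.

Some restriction of each kind is necessary. Without finiteness, a shared ghost copy of the whole configuration gives every correct program a proof of width one. Without (A2), an instrumentation of a correct program could simply block all steps into $\mathit{Bad}$.

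The sleep instrumentation of [11] for a static commutativity relation is admissible, as IDs can be chosen in $\{1,\dots,n\}$. So is the restriction to any set of traces that covers all traces, with the prefix read so far as ghost state. One may add non-blocking ghost code that maintains flags and counters, even if it inspects the data to decide which flag to set or which counter to increment.

**Proofs.** For a set $T$ of threads, the *$T$-view* of $(c,h)$ consists of all shared components and the local components of the threads in $T$, including ghosts.

A *safe Ashcroft invariant of width $k$* assigns to every $n\ge k$ a conjunction of predicates, one on the $T$-view for each $k$-element set $T\subseteq\{1,\dots,n\}$. The conjunction must hold initially, be preserved by instrumented steps, and exclude $\mathit{Bad}$. By (A1), it proves $P$ correct. Instances with fewer than $k$ threads are covered by adding threads that never move.

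We allow the predicates to depend on $n$ and $T$, which strengthens the lower bound. The upper bound uses a single universally quantified predicate.

## 4 Pool Reductions Are Optimal

### 4.1 Completeness

**Definition 4.1 (Pool Instrumentation).** The *$k$-pool instrumentation* has a shared ghost set $R$ of at most $k$ thread indices, initially empty, and local ghost flags $\mathit{new}_i$, initially true. Thread $i$ may move only if $\mathit{new}_i$ holds or $i\in R$. Its step clears $\mathit{new}_i$ and nondeterministically replaces $R$ by $R\cup\{i\}$ or $R\setminus\{i\}$, subject to $|R|\le k$.

This is a transformation of the thread template that adds $k$ shared registers and one local bit. A thread that has started and is outside $R$ never moves again.

**Theorem 4.2 (Completeness).** *If $\kappa(S)\le k$ and $P$ is a correct program over $S$, then its $k$-pool instrumentation is admissible and has a safe Ashcroft invariant of width $k$.*

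*Proof.* Every execution has a rearrangement of load at most $k$. It lifts by letting $R$ be the set of open threads. For fixed $n$ there are finitely many ghost valuations, so (A1) holds. The ghost code never reads data, so (A2) holds.

Let $\mathit{Cov}$ be the set of triples $(q,g,M)$ such that some reachable configuration of some instance of $P$ has shared state $(q,g)$ and contains the multiset $M$ of local states. Consider the assertion that, for all distinct $i_1,\dots,i_k$,
$$\bigwedge_{r}\bigl(\mathit{new}_{i_r}\to pc_{i_r}=\ell_0\wedge v_{i_r}\in V_0\bigr)\ \wedge\ \bigl(q,g,[(pc_{i_r},v_{i_r}) : i_r\in R]\bigr)\in\mathit{Cov}.$$
The set $\mathit{Cov}$ is closed under shrinking $M$, and $|R|\le k\le n$. Hence the assertion says exactly that all new threads are in initial local states and that $(q,g,M_R)\in\mathit{Cov}$, where $M_R$ collects the local states of the threads in $R$. This holds initially. It excludes $\mathit{Bad}$ because $P$ is correct.

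Suppose thread $i$ moves. Take a reachable configuration witnessing $(q,g,M_R)\in\mathit{Cov}$. If $i\in R$, the witness contains a thread that represents $i$. Otherwise $i$ is new, and we add to the witness a thread that has never moved and has the local state of $i$. The enlarged witness is still reachable.

In either case the representing thread can take the same step. The resulting configuration witnesses the new shared state together with the new local states of $R\cup\{i\}$. So the assertion is preserved for both updates of $R$. ∎

If the data are integers and the initial sets and statements are arithmetically definable, so is this invariant, by the usual coding of finite executions. Its formula may contain quantifiers over data.

### 4.2 No Admissible Instrumentation Does Better

The *deposit program* $D_S$ has a shared variable $x\in\mathbb Z$ and local variables $v\in\mathbb N$, all initially $0$. Every edge carries the statement

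```
x := x - v;  havoc v;  x := x + v
```

and the bad states are those with $x<0$. These updates commute across threads, so $D_S$ is a program over $S$. It is correct because $x=\sum_i v_i$ always holds.

In Proposition 2.1, the ghost state was independent of the data. To remove that assumption, we use the following result in the way Chandra, Furst and Lipton used it for multiparty communication [5].

**Gallai's Theorem** (see [14]). *For every colouring of $\mathbb N^n$ with finitely many colours and every finite $Z\subseteq\mathbb N^n$, there are $y\in\mathbb N^n$ and an integer $d\ge1$ such that $y+dZ$ is monochromatic.*

**Theorem 4.3 (Optimality).** *If $1\le k<\kappa(S)$, no admissible instrumentation of $D_S$ has a safe Ashcroft invariant of width $k$.*

*Proof.* Suppose one does. Fix a trace $\tau$ with $\kappa(\tau)>k$, and name its threads $1,\dots,n$. Then $n>k$.

For $u\in\mathbb N^n$, consider the execution along $\tau$ in which thread $i$ chooses $0$ at its last step and $u_i$ at all its other steps. At every cut of every rearrangement, $v_i$ equals $u_i$ if $i$ is open and $0$ otherwise. At the end, $x=0$.

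Let $F$ be the finite set that (A1) provides for $\tau$. For each $u$, choose a lifted rearrangement $\rho_u$ with ghost valuations in $F$. Its trace covers $\tau$, so we can choose a cut with more than $k$ open threads. Let $(c_u,h_u)$ be the configuration at this cut. Colour $u$ by the trace of $\rho_u$, the position of the cut, and $h_u$. There are finitely many colours.

Apply Gallai's theorem with $Z=\{0,1\}^n$, and put $u=y+d(1,\dots,1)$. Let $u^i$ be $u$ with its $i$-th coordinate decreased by $d$. The vectors $u,u^1,\dots,u^n$ have the same colour. At their chosen cuts, they therefore share the control configuration, the ghost valuation $h$, and the set $O$ of open threads.

Let $c^*$ be $c_u$ with $x$ decreased by $d$. For every $i\in O$, the configurations $c^*$ and $c_{u^i}$ differ only in $v_i$, since both have
$$x=\sum_{j\in O}u_j-d .$$
Every set $T$ of $k$ threads misses some $i\in O$. So the $T$-view of $(c^*,h)$ is the $T$-view of the reachable configuration $(c_{u^i},h)$. It follows that $(c^*,h)$ satisfies the invariant.

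In $D_S(n)$, the steps of $\rho_u$ after the cut can be replayed from $c^*$ with the same choices, and they end with $x=-d$. By (A2), the instrumented program reaches a bad state from $(c^*,h)$. This is a contradiction. ∎

*Proof of Theorem 1.1.* Theorem 4.2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorem 4.3 gives $3\Rightarrow1$ and the final claim. ∎

**Remark 4.4 (Exact commutativity).** The statements of $D_S$ may commute more than $I$ declares, but the lower bound does not depend on this. Add bits as follows.

- For each $(a,b)\notin I$ with $a\ne b$, add a shared bit that $a$ resets and $b$ sets nondeterministically.
- For each $(a,a)\notin I$, add a shared bit that $a$ copies to a new local bit and then flips.

From any data state, the outcomes of $(a{:}i)(b{:}j)$ are now included in those of $(b{:}j)(a{:}i)$ exactly when $(a,b)\in I$. The proof of Theorem 4.3 applies once the values of the new bits at the cut are added to the colour.

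**Remark 4.5 (Trace-wise proofs).** The obstruction also applies to Hoare annotations of individual traces whose conjuncts each mention at most $k$ threads, such as those derived from a finite basis of a proof space [10]. Take a trace of load greater than $k$, and construct $c^*$ at a cut of maximal load, with $u=(1,\dots,1)$ and $d=1$. Every conjunct at that cut holds in $c^*$. The annotation therefore cannot establish $x\ge0$ at the end.

## 5 Deciding Whether Any Width Suffices

To decide whether $\kappa(S)=\infty$, we need a certificate that *all* linearizations of a trace have large load.

### 5.1 Jams

Fix a trace $\tau$ with $N$ events. A *gate* is a pair $(b,p)\in\Sigma\times\{1,\dots,N\}$, with *letter* $b$. An event $e$

- *enters* $(b,p)$ if $e<p$ and $(a_e,b)\notin I$;
- *leaves* $(b,p)$ if $e\ge p$ and $a_e=b$.

If $e$ enters a gate and $f$ leaves it, then $e\to f$. A thread enters or leaves a gate if one of its events does. Gates are *monotone*: entering is preserved when $p$ increases, and leaving is preserved when $p$ decreases.

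**Definition 5.1 (Jam).** Let $\gamma,\gamma'$ be gates and $n\ge1$.

- There is a *thin arc* $\gamma\leadsto\gamma'$ if some thread has events $e\le e'$ such that $e$ leaves $\gamma$ and $e'$ enters $\gamma'$.
- There is an *$n$-thick arc* $\gamma\leadsto\gamma'$ if at least $n$ threads both leave $\gamma$ and enter $\gamma'$, in either order.

These threads *witness* the arc. An *$n$-jam* is a cycle, possibly a loop, of thin and $n$-thick arcs. It is *short* if its gates have distinct letters and no thread witnesses two of its thin arcs.

**Example 5.2.** Suppose each thread runs either $ab$ or $cd$, and only $(a,d)$ and $(c,b)$ are outside $I$. Take $n$ threads of each kind and a trace with edges $a^nc^nb^nd^n$. The threads of either kind can be made to run one after another, but not those of both kinds at once. The gates $(d,2n+1)$ and $(b,2n+1)$ are joined by $n$-thick arcs in both directions.

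The *gate graph* for $n$ has all thin and $n$-thick arcs, together with *chain arcs* from $(b,p)$ to $(b,p')$ for $p<p'$.

**Lemma 5.3.** *If the gate graph for $n$ has a cycle, then $\tau$ has a short $n$-jam.*

*Proof.* A cycle cannot consist only of chain arcs. By monotonicity, a chain arc followed by a thin or thick arc can be contracted to one arc of the latter kind. Hence an $n$-jam exists. Take one of minimum length.

Suppose it contains $(b,p)$ and $(b,p')$ with $p<p'$. The successor of $(b,p')$ is also a successor of $(b,p)$, which gives a shorter jam.

Suppose one thread witnesses two thin arcs $\gamma_1\leadsto\gamma_1'$ and $\gamma_2\leadsto\gamma_2'$, through events $e_1\le e_1'$ and $e_2\le e_2'$, where $e_1\le e_2$. It then witnesses a thin arc $\gamma_1\leadsto\gamma_2'$, which again gives a shorter jam. ∎

**Theorem 5.4 (Jam Theorem).** *If $\tau$ has an $n$-jam, then $\kappa(\tau)\ge n$. If $\tau$ has no short $n$-jam, then $\kappa(\tau)\le2\sigma^2(n-1)+1$.*

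*Proof.* For the first claim, fix a linearization. For each gate $\gamma$ of the jam, let $\theta(\gamma)$ be the cut just after the last event that enters $\gamma$. All events that leave $\gamma$ come after this cut.

A thin arc $\gamma\leadsto\gamma'$ forces $\theta(\gamma)<\theta(\gamma')$. Some arc of the cycle has $\theta(\gamma')\le\theta(\gamma)$, and this arc must be thick. Each of its witnesses has an event before $\theta(\gamma')$ and an event after $\theta(\gamma)$. So at least $n$ threads are open at $\theta(\gamma)$.

For the second claim, the gate graph is acyclic by Lemma 5.3. Number the gates $1,\dots,M$ so that every arc increases the number. We construct a linearization from this numbering.

*Assigning rounds.* For an event $e$, define:

- $lo(e)$, the largest number of a gate left by $e$ or by an earlier event of its thread;
- $hi(e)$, the smallest number of a gate entered by $e$ or by a later event of its thread, or $M+1$ if there is none.

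The value $lo(e)$ exists because $e$ leaves $(a_e,e)$. Both functions are nondecreasing along each thread, and the thin arcs give $lo(e)<hi(e)$. If $e_0$ is the first event of the thread of $e$, put
$$\mathrm{round}(e)=\max\bigl(lo(e),\ hi(e_0)-1\bigr).$$
Rounds are nondecreasing along each thread, and $lo(e)\le\mathrm{round}(e)<hi(e)$.

Sort the events by round, then by thread index, then by original position. This respects the order within each thread. If $e<f$ and $(a_e,a_f)\notin I$, then $e$ enters the gate $(a_f,f)$ and $f$ leaves it. Hence
$$\mathrm{round}(e)<hi(e)\le lo(f)\le\mathrm{round}(f).$$
So the sorted sequence is a linearization.

*Bounding the load.* Say that a thread *crosses* $j$ if it has an event of round less than $j$ and an event $e$ of round at least $j$. Then $hi(e_0)\le j\le lo(e)$. So the thread enters a gate numbered at most $j$ and leaves a gate numbered at least $j$.

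By monotonicity and the chain arcs, we may take the entered gate to be the last of its letter among those numbered at most $j$. Likewise, we may take the gate it leaves to be the first of its letter among those numbered at least $j$. There are at most $\sigma^2$ such pairs. Each accounts for fewer than $n$ threads, since otherwise a thick arc would fail to increase the number. Thus at most $\sigma^2(n-1)$ threads cross $j$.

Consider a cut just after an event of round $j$. An open thread crosses $j$, crosses $j+1$, or has all its events in round $j$. At most one open thread is of the last kind, because the events of such a thread are consecutive. The bound follows. ∎

### 5.2 The Decision Procedure

We use two known results. Whether a given place of a Petri net is unbounded is decidable in EXPSPACE [6]. Boundedness of vector addition systems with states (VASS) is EXPSPACE-hard [17]. By the standard normal form, we may assume that counters start at zero and that each transition changes at most one counter, by one.

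**Theorem 5.5.** *Deciding whether $\kappa(S)<\infty$ is EXPSPACE-complete.*

*Proof of the upper bound.* By Theorem 5.4, $\kappa(S)=\infty$ exactly when, for every $n$, some trace has a short $n$-jam.

A *shape* is a sequence of distinct letters $b_1,\dots,b_m$ with a label, thin or thick, for each arc $r$ from gate $r$ to gate $r+1$. Indices are cyclic. For each shape we build a Petri net with the following places:

- a place for each control state, with one token initially on $q_0$;
- two places for each of $m$ bits $z_1,\dots,z_m$, initially $0$;
- places $(\ell,r,\alpha,\beta)$ for a location $\ell$, a *role* $r\in\{0,\dots,m\}$, and bits $\alpha,\beta$;
- places $\mathit{done}_1,\dots,\mathit{done}_m$ and $\mathit{out}$.

At any time, the net may switch a bit $z_r$ from $0$ to $1$. This fixes the position of gate $r$ as that of the next simulated event. It may also create a thread, as a token on $(\ell_0,r,0,0)$ for any $r$.

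Thread tokens simulate the steps of $S$. When a thread of role $r\ge1$ takes edge $a$, its transition also does the following.

1. It sets $\alpha$ if $z_r=1$ and $a=b_r$.
2. It then sets $\beta$ if $z_{r+1}=0$ and $(a,b_{r+1})\notin I$, provided that arc $r$ is thick or $\alpha=1$.
3. If $(\alpha,\beta)$ has just become $(1,1)$, it adds a token to $\mathit{done}_r$.

One further transition requires a token on every $\mathit{done}_r$, consumes those of the thick arcs, and adds a token to $\mathit{out}$. Each simulating transition reads at most two bits $z_r$, so the net has polynomial size.

The tokens added to $\mathit{done}_r$ correspond to distinct witnesses of arc $r$. So if $\mathit{out}$ receives $n\ge1$ tokens, the simulated trace has an $n$-jam.

Conversely, suppose a trace has a short $\sigma(n+1)$-jam of this shape. Choose one witness for each thin arc. These witnesses are distinct. Since $m\le\sigma$, we can then greedily choose $n$ witnesses for each thick arc so that no thread is chosen twice. Give each chosen thread the role of its arc, and all others role $0$. The net can then put $n$ tokens on $\mathit{out}$.

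There are finitely many shapes. Hence $\kappa(S)=\infty$ if and only if $\mathit{out}$ is unbounded for some shape. We test the shapes one after another in exponential space.

*Proof of the lower bound.* Given a VASS, let $Q$ consist of its states and a new sink, and let $I=\emptyset$. Use locations $\ell_0$, $\ell_{\rm end}$, and $\ell_c$ for each counter $c$. Each transition becomes an edge with the same effect on the control state:

- an increment of $c$ leads from $\ell_0$ to $\ell_c$;
- a decrement of $c$ leads from $\ell_c$ to $\ell_{\rm end}$;
- any other transition leads from $\ell_0$ to $\ell_{\rm end}$.

Also add for each $c$ a *drain* edge from $\ell_c$ to $\ell_{\rm end}$ that maps every control state, including the sink, to the sink.

Until the first drain, the number of threads at $\ell_c$ is the value of $c$, and afterwards it can only decrease. Every open thread is at some $\ell_c$. Conversely, all threads at these locations can be made open by appending drains. The supremum of the loads is therefore the supremum of the reachable counter sums. Since $I=\emptyset$, the pool number is finite exactly when the VASS is bounded. ∎

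Applied to the bounded nets of Mayr and Meyer [19], the last construction shows that finite pool numbers have no primitive recursive bound in the size of the scheme. Finiteness can thus be decided with far less space than it may take to write down the value.

### 5.3 Schemes without Shared Control

Every finite pool number occurs. For instance, let each thread take a step that commutes with everything, and then acquire and release a semaphore with $m$ permits, where semaphore operations do not commute with each other. Loads are unbounded, but postponing the first steps shows that the pool number is $m$. Without shared control, only the extremes remain.

**Proposition 5.6.** *Let $|Q|=1$. If every trace is covered by one in which the threads run one after another, then $\kappa(S)=1$. Otherwise $\kappa(S)=\infty$.*

*Proof.* The first claim is immediate. For the second, take a trace with no such cover. Draw an arc from thread $i$ to thread $j\ne i$ if $e\to f$ for some events $e$ of $i$ and $f$ of $j$. This graph has a cycle, by Lemma 3.1.

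Replace each thread by $n$ clones, and each event by its $n$ consecutive copies. The result is a trace because $|Q|=1$. In any linearization, let $\theta(i)$ be the first cut at which all clones of $i$ have started. For an arc from $i$ to $j$, every clone of $j$ has an event after $\theta(i)$. Choose $j$ on the cycle with $\theta(j)$ minimal. All $n$ clones of $j$ are then open at $\theta(j)$. ∎

## 6 Computing the Exact Width

Jams determine the pool number only up to a factor of $2\sigma^2$. We now decide $\kappa(S)\le k$ exactly. The first step restricts the traces that must be examined.

**Lemma 6.1.** *If $\kappa(S)>k\ge 1$, some trace $\tau$ has $\kappa(\tau)>k$ and load at most $k+1$.*

*Proof.* Take a shortest trace $\pi e$ with $\kappa(\pi e)>k$, where $e$ is its last step. Then $\pi\sqsubseteq\pi'$ for some $\pi'$ of load at most $k$. The trace $\tau=\pi'e$ has load at most $k+1$. It covers $\pi e$, so $\kappa(\tau)\ge\kappa(\pi e)$. ∎

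An optimal linearization may move events arbitrarily far. We show that it can still be assembled from boundedly many pieces while the trace is read.

For a cut $t$ of $\tau$, call the events $1,\dots,t$ *early* and the others *late*. A *$t$-block* of a linearization is a maximal contiguous segment whose events are all early or all late.

Give an event weight $+1$ for being the first of its thread and $-1$ for being the last, so that an event which is both, or neither, has weight $0$. Write $wt$ for total weight. In every linearization, the number of threads open at a cut is the weight of the prefix.

**Lemma 6.2 (Few Blocks).** *Suppose $\tau$ has load at most $K$ and $\kappa(\tau)\le k$. Then $\tau$ has a linearization of load at most $k$ which, for every $t$, has at most $B=(\sigma+K+1)(2k+2)+1$ $t$-blocks.*

*Proof.* Among the linearizations $\lambda=\lambda_1\cdots\lambda_N$ of load at most $k$, choose one that minimizes the *variation* $\sum_j|\lambda_{j+1}-\lambda_j|$. Here events are identified with their positions in $\tau$.

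Fix $t$. *Pin* the following $t$-blocks:

- the first and the last block;
- for each edge $a$, the block containing the $\lambda$-last early event with edge $a$, if there is one;
- for each thread open at cut $t$ of $\tau$, the block containing its last early event.

At most $\sigma+K+2$ blocks are pinned. Let $W,X,Y,Z$ be consecutive blocks with $X$ and $Y$ unpinned, and consider exchanging $X$ and $Y$.

*The exchange gives a linearization.* Otherwise $e\to f$ for some $e\in X$ and $f\in Y$. Since $e<f$, the block $X$ is early and $Y$ is late. If $(a_e,a_f)\notin I$, let $e^*$ be the $\lambda$-last early event with edge $a_e$. If not, $e$ and $f$ belong to one thread, which is open at $t$, and we let $e^*$ be its last early event. In both cases $e^*\to f$, and $e^*$ does not precede $e$ in $\lambda$. Hence $e^*\in X$, so $X$ is pinned, a contradiction.

*The exchange lowers the variation.* Each of the junctions $W|X$, $X|Y$, $Y|Z$ joins an early and a late event. Their total cost is therefore the sum of the distances of their six ends from $t+\frac12$. The new junctions $W|Y$, $Y|X$, $X|Z$ use the same six ends. Each costs at most the sum of its two distances. For $W|Y$ the inequality is strict, because both ends lie on the same side of $t+\frac12$.

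By minimality, the exchange must raise the load above $k$. It changes the weights of prefixes ending in $Y$ by $-wt(X)$, and of those ending in $X$ by $wt(Y)$. All others are unchanged. So $wt(X)\ge0\ge wt(Y)$ is impossible.

A stretch of consecutive unpinned blocks therefore consists of blocks of negative weight, then at most one of weight zero, then blocks of positive weight. Prefix weights are integers in $[0,k]$, so the stretch has at most $2k+1$ blocks. There are at most $\sigma+K+1$ maximal stretches. Adding the pinned blocks gives the bound $B$. ∎

**Theorem 6.3.** *For $k\geq 1$ in unary, deciding $\kappa(S)\le k$ is in EXPSPACE.*

*Proof.* Put $K=k+1$. In a trace of load at most $K$, each thread can occupy one of $K+1$ slots from its first event to its last, with no slot shared at any time. Encode an event by its edge, its slot, and two flags saying whether it is the first and whether it is the last of its thread. An encoding determines the trace up to thread names.

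A finite automaton $\mathcal A_1$ accepts exactly these encodings. It stores the control state and the location of each occupied slot. It checks that the steps and flags are consistent, that at most $K$ slots are occupied between events, and that none is occupied at the end.

A nondeterministic automaton $\mathcal A_2$ guesses a linearization. Its state is a list of records $(w,m,E,T)$, each summarizing a sequence of events already read:

- $w$ is the weight of the sequence;
- $m$ is the largest weight of a prefix;
- $E$ is its set of edges;
- $T$ is the set of occupied slots whose threads occur in it.

Concatenating two sequences gives the record
$$\bigl(w_1+w_2,\ \max(m_1,w_1+m_2),\ E_1\cup E_2,\ T_1\cup T_2\bigr).$$
On reading an event with edge $b$ and slot $s$, the automaton proceeds as follows.

1. It inserts the record of this event into the list. The position must be to the right of every record with $s\in T$ or with some $a\in E$ such that $(a,b)\notin I$.
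2. It may concatenate the new record with its left neighbour, its right neighbour, or both.
3. If the event is the last of its thread, it removes $s$ from all records.
4. It rejects if the list now has more than $B$ records, or stores a number outside $[-k,k]$.

It accepts if at most one record remains at the end.

In an accepting run on an encoding of $\tau$, each event is placed after all its $\to$-predecessors. The final record thus describes a linearization of load at most $k$.

Conversely, suppose $\kappa(\tau)\le k$, and take $\lambda$ from Lemma 6.2. After $t$ events, the automaton can hold the records of the early $t$-blocks of $\lambda$, in order. There are at most $B$ of them. Each stored number is a difference of two prefix weights of $\lambda$, so it lies in $[-k,k]$. This run accepts.

By Lemma 6.1, $\kappa(S)\le k$ if and only if $L(\mathcal A_1)\subseteq L(\mathcal A_2)$. Both automata have $2^{\mathrm{poly}(|S|+k)}$ states, and inclusion is decidable in space polynomial in their size. ∎

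*Proof of Theorem 1.2.* The complexity claims are Theorems 5.5 and 6.3. To compute $\kappa(S)$, first decide whether it is finite. If it is, test $k=1,2,\dots$ until the test succeeds. ∎

## 7 Related Work

### 7.1 Parameterized Proofs and Commutativity

Hoenicke, Majumdar and Podelski [15] established the strictness and incompleteness of the width hierarchy, using programs that increment and decrement a shared counter. The deposit program is a variant of these and of the add–subtract benchmarks in [11]. Counting proofs [9] handle the increment–decrement examples through ghost counters. Theorem 4.3 shows that counters cannot lower the worst-case width for a scheme, even in combination with an arbitrary reduction.

The closest work is that of Farzan, Klumpp and Podelski [11]. We take from it the representation of a reduction as an instrumented program, and width as a measure of simplification. They prove soundness, minimality and conservativity of the sleep instrumentation, and demonstrate its benefits on examples. To our knowledge, no characterization of completeness modulo commutativity, and no method for computing the optimal width, was previously known.

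Lipton's movers [16] and their extension to structured programs [12] give sufficient conditions for atomicity. Scenario proofs [1] use semi-commutation to represent the runs of a protocol by canonical ones. Enea, Farzan and Klumpp [8] study the soundness of a given reduction built from atomic blocks and rendezvous points. They obtain a polynomial algorithm without synchronization, and coNP-hardness with locks. Their covering relation is defined after erasing synchronization steps, whereas ours must respect them, so the decision problems differ.

### 7.2 Bounded Schedules

Bouajjani, Emmi, Enea and Hamza [4] proved that conflict serializability for unboundedly many finite-state threads is EXPSPACE-complete. The pool number is a quantitative relative of serializability.

It is also analogous to existential channel bounds for communicating automata [13]. For the related notion of $k$-synchronizability, Di Giusto, Laversa and Lozes decide whether some bound exists [7]. Our thick arcs are inspired by Lohrey and Muscholl's acyclicity criterion for bounded message sequence charts [18]. That criterion relies on a fixed set of processes with FIFO channels. Gates supply a bounded number of chains even though the number of threads is unbounded.

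The block exchange in Lemma 6.2 adapts the dealternation technique of Bojańczyk and Pilipczuk [3], which is related to the typical sequences of Bodlaender and Kloks [2]. Here the exchanges must also respect non-commuting statements, which is the purpose of pinning.

## 8 Conclusion and Future Work

For a finite control skeleton with static semi-commutativity, one computable number describes how far reductions can lower the width of Ashcroft invariants in the worst case over data. If the pool number is finite, the pool instrumentation is complete at that width and no admissible instrumentation does better. If it is infinite, a program in linear arithmetic defeats all admissible instrumentations at all widths.

A particular program may of course have a narrower proof than its scheme guarantees. Width also does not measure the complexity of the formulas involved, which a lockstep reduction can improve in other ways.

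Three questions remain open. We do not know whether the pool number stays computable when commutativity depends on the shared control state, since Lemma 3.1 is then unavailable. We do not know the exact complexity of the threshold problem in Theorem 6.3. Finally, we have not implemented the pool instrumentation, and its performance with Horn clause solvers remains to be measured.
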